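\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Incomp}{\mathrm{Incomp}}

\begin{document}

\title{Heaviest subspaces through the rows of a Bernoulli random matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $B$ be an $(n-k)\times n$ matrix with i.i.d.\ Bernoulli($p$) entries, where $p\le 1/2$ is fixed and $k/n$ is bounded away from $1$. Let $M_d$ be the largest Bernoulli($p$) measure of a linear subspace of codimension $d$ that contains every row of $B$. For $1\le d\le k$ and $d=n^{o(1)}$ we prove that, with probability at least $1-e^{-cn}$,
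\[
\log\frac1{M_d}=(1+o(1))\min\Big\{n\log\frac1{1-p},\ \frac{dn\log n}{2k}\Big\}.
\]
In particular, hyperplanes through the origin and $n-k$ uniformly random vertices of the cube begin to hold exponentially many vertices when $k/\log_2 n$ passes $1/2$. The proof rests on a multidimensional form of inversion of randomness.
\end{abstract}

\maketitle

\section{Introduction}

Let $B$ be an $(n-k)\times n$ random matrix whose rows are independent samples from the Bernoulli($p$) product measure $\mu$ on $\{0,1\}^n$. Many questions about the rank of a random matrix come down to the measure of the row space of $B$. For random signs, Odlyzko \cite{Odl} proved that when $k\ge 10n/\log n$ this space typically contains no vertex of the cube apart from the rows and their negatives. Kahn, Koml\'os and Szemer\'edi \cite{KKS} lowered the bound on $k$ to a constant. Voigt and Ziegler \cite{VZ} related the case $k=1$ to the singularity probability.

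For $k>1$ the row space lies in infinitely many larger subspaces, and some of them may be far heavier. This leads us to the quantity
\[
M_d(B):=\max\{\mu(V):\ V\subset\R^n \text{ linear},\ \operatorname{codim}V=d,\ V\text{ contains the rows of }B\},
\]
defined for $1\le d\le k$. For example, when $p=1/2$, the number $2^nM_1(B)$ is the largest number of vertices on a hyperplane through the origin and $n-k$ random vertices. How large is it?

An upper bound requires anticoncentration for all vectors of $\ker B$ at once. For centered subgaussian entries and $k\le cn$, Rudelson and Vershynin \cite{RV09} showed that the kernel typically has least common denominator (LCD) at least $c\sqrt n\,e^{cn/k}$. In their setting this bounds the measure of a hyperplane through the rows by $Cn^{-1/2}e^{-cn/k}$. In his solution of the singularity problem, Tikhomirov \cite{Tik} replaced the LCD by the threshold
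\[
\mathcal T_p(x,L):=\sup\{t\in(0,1):\ \mathcal L(\langle b,x\rangle,t)>Lt\},\qquad b\sim\mu,
\]
where $\mathcal L$ is the L\'evy concentration function. His inversion of randomness shows that vectors with a large threshold form at most an $e^{-Mn}$ fraction of suitable lattice boxes, for any fixed $M$. Jain, Sah and Sawhney \cite{JSS} applied this method to every fixed corank. For uniform entries, Hu, Song and Wu \cite{HSW} recently proved the $e^{-Mn}$ bound at all scales down to a polynomial factor above the trivial one.

The closest work to ours is that of Song and Wang \cite{SW}. On the way to the sharp corank probability for $k\le c\sqrt{\log n}$, they proved that in this range all incompressible vectors of $\ker B$ typically have threshold at most $(1-p+\varepsilon)^n$ \cite[Proposition 5.2]{SW}. They regard $\sqrt{\log n}$ as the limit of arguments that use one kernel vector, and they point out the lack of an inversion of randomness for systems of vectors.

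We show that heavy hyperplanes do appear, at an explicit logarithmic value of $k$, and we find their measure from that point up to linear $k$. We also treat higher codimension. Put
\[
\beta_n:=(1-p)^{\,n-6n/\log^2n}.
\]

\begin{theorem}\label{A}
Let $p\in(0,1/2]$ and $\alpha\in(0,1)$. There are $n_{\ref{A}},C,c>0$, depending only on $p$ and $\alpha$, such that for $n\ge n_{\ref{A}}$ and $1\le k\le(1-\alpha)n$ the following hold with probability at least $1-e^{-cn}$.
\begin{enumerate}
\item[(a)] For hyperplanes,
\[
\max\Big\{(1-p)^n,\Big(\frac1{Cn}\Big)^{\frac n{2k}}\Big\}\le M_1(B)\le\max\Big\{\beta_n,\Big(\frac Cn\Big)^{\frac n{2k}}\Big\}.
\]
\item[(b)] For every $1\le d\le\min\{k,\,n/\log^8n\}$,
\[
\max\Big\{(1-p)^n,\Big(\frac1{Cn}\Big)^{\frac{dn}{2k}}\Big\}\le M_d(B)\le\max\Big\{\beta_n,\Big(\frac{Cd\log^7n}n\Big)^{\frac{dn}{2k}}\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
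For $d=n^{o(1)}$, part (b) gives the formula in the abstract. If moreover $p=1/2$ and $k/(d\log_2n)\to u\in(0,\infty)$, the heaviest subspace contains
\[
2^{\left(\max\{0,\,1-\frac1{2u}\}+o(1)\right)n}
\]
vertices. For $d=1$ and $p=1/2$, part (a) places the transition within a bounded number of rows. The number of vertices is at most $2^{6n/\log^2n}$ for $k\le\frac12\log_2n-C'$, and at least $2^{n/\log n}$ for $k\ge\frac12\log_2n+C'$. When $k$ is proportional to $n$, part (a) determines $M_1(B)$ up to a constant factor.

For $d=n^{\eta}$ with fixed $\eta\in(0,1)$, the powers of $n$ in (b) have exponents that differ by the factor $1-\eta+o(1)$. We do not determine the exact exponent in that range.
\end{remark}

Our second result gives the probability of a large threshold up to a factor $e^{O(n)}$. Incompressible vectors are recalled in Section \ref{prelim}.

\begin{theorem}\label{B}
For $p\in(0,1/2]$ there is $\delta_{\ref{B}}>0$ with the following property. Let $\delta,\rho\in(0,\delta_{\ref{B}}]$ and $L\ge L_{\ref{B}}(p,\delta,\rho)$. There is $C=C(p,\delta,\rho,L)$ such that for all large $n$, all $0\le k\le n/2$ and all $\beta_n\le t\le1/n$,
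\[
C^{-n}\min\{1,t^{-k}n^{-n/2}\}\le\P\big(\exists x\in\Incomp_n(\delta,\rho)\cap\ker B:\ \mathcal T_p(x,L)>t\big)\le C^nt^{-k}n^{-n/2}.
\]
\end{theorem}

\begin{remark}
Take $t=(1-p+\varepsilon)^n$ with fixed $\varepsilon\in(0,p)$. By Theorem \ref{B}, the conclusion of \cite[Proposition 5.2]{SW} holds with high probability for
\[
k\le\frac{\log n}{2\log\frac1{1-p+\varepsilon}}-C',
\]
and its failure probability $(1-p)^{4kn}$ remains valid for $1\le k\le c\log n$. By Theorem \ref{A}(a) and Lemma \ref{comp}, the conclusion fails with high probability once $k\le n/2$ exceeds the same fraction by $C'$.
\end{remark}

\subsection{Proof Strategy and New Ingredients}
The answer is predicted by integer vectors. There are about $t^{-n}n^{-n/2}$ of them with length $1/t$, and a typical one lies in $\ker B$ with probability about $t^{n-k}$. One therefore expects such a vector in the kernel when $t^k<n^{-n/2}$. The lower bounds follow from a version of Siegel's lemma. The task is to show that no real subspace does substantially better.

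A saving of roughly $n^{-n/2}$ is known in other forms. It occurs for the exceptional hyperplanes of Tao and Vu \cite{TV}, and in their net theorem for polynomially large concentration (see \cite[Theorem 1.12]{NV}). We need it for all incompressible vectors and at exponentially small scales. The argument has three steps.

First, we bound the smoothed density of $Gb$, for a Gaussian $d\times n$ matrix $G$, by a Fourier integral over only those $\theta$ for which $G^\top\theta$ is very close to an integer vector on most coordinates. The bound fails with probability at most $n^{-2dn}$. The remaining frequencies are negligible in $L^2$, and we pass from $L^2$ to $L^\infty$ by applying Tikhomirov's descendant sequences \cite[Section 4]{Tik} to a signed function.

Second, for $d=1$ we split this integral into level sets in the manner of Hal\'asz \cite{Hal}. A large level set contains two frequencies whose ratio is far from all fractions with small denominator. Such a pair has probability $n^{-n/2}e^{O(n)}$, and there are only $e^{O(n)}$ pairs to consider. This gives the upper bounds for hyperplanes and thresholds.

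Third, the bound for $d=1$ yields a nearly sharp LCD estimate for the whole kernel. This removes all nontrivial frequencies for every $d$-dimensional subspace of $\ker B$, so that only the exceptional event of the first step remains.

\medskip
\textbf{Organization of this paper.}
Sections \ref{notation} and \ref{prelim} fix notation and collect elementary facts. Section \ref{incomp} bounds the thresholds of kernel vectors, and Section \ref{short} constructs heavy subspaces. Both theorems are proved in Section \ref{proofs}. The appendix contains the proof of the first step.

\section{Notation}\label{notation}

We write $\|x\|_2$ for the Euclidean norm, $\|Y\|$ and $\|Y\|_{\HS}$ for the operator and Hilbert--Schmidt norms, $\vol$ for Lebesgue measure, and $\|v\|_\T$ for the distance from $v\in\R$ to $\Z$. A vector in $\R^n$ is also viewed as a $1\times n$ matrix. We put $\mathcal L(\xi,t):=\sup_z\P(|\xi-z|\le t)$ and $\widehat f(\theta):=\int f(u)e^{-2\pi i\langle\theta,u\rangle}du$.

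The vector $b$ always has law $\mu$, and $\E_b$ averages over $b$ alone. Throughout,
\[
q:=1-p,\qquad m:=n-k,\qquad w:=\lceil n/\log^2n\rceil,\qquad I:=\{1,\dots,n-w\},
\]
\[
1\le d\le n/\log^8n,\qquad s_d:=d\log^7n,\qquad D(y):=\sum_{i\in I}\|y_i\|_\T^2\quad(y\in\R^n).
\]
The function $\sqrt D$ is even and subadditive, and $\sqrt{D(y)}\le\|y\|_2$.

The constants $C,c$ may change between occurrences. They may depend on fixed parameters such as $p,\alpha,\delta,\rho$, but never on $n,k,d$ or the scales $r,t$. We assume that $n$ is large in terms of the fixed parameters.

\section{Preliminaries}\label{prelim}

It is convenient to measure concentration after Gaussian smoothing.

\begin{definition}
For $r>0$ and $u\in\R^d$ let $\gamma_r(u):=r^{-d}e^{-\pi\|u\|_2^2/r^2}$. For a $d\times n$ matrix $Y$ let
\[
F_r(Y):=\max_{u\in\R^d}\E_b\,\gamma_r(u-Yb).
\]
\end{definition}

We have $\widehat{\gamma_r}(\theta)=e^{-\pi r^2\|\theta\|_2^2}$ and $\gamma_r*\gamma_{r'}=\gamma_{\sqrt{r^2+r'^2}}$, and $r^d\gamma_r$ increases with $r$. Hence, for $r\le r'$ and $\lambda>0$,
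\begin{equation}\label{mono}
F_{r'}(Y)\le F_r(Y)\le(r'/r)^dF_{r'}(Y),\qquad F_{\lambda r}(\lambda Y)=\lambda^{-d}F_r(Y).
\end{equation}
The definition also gives
\begin{equation}\label{atom}
\mu(\ker Y)\le r^dF_r(Y)\le1,\qquad \mathcal L(\langle b,x\rangle,t)\le e^{\pi}tF_t(x).
\end{equation}

\begin{lemma}\label{dyadic}
Let $L\ge1$, $t\ge2^{-n}$ and $F_{t\sqrt n}(X)>(L/\sqrt n)^d$. Then some $r\in\{2^jt\sqrt n:0\le j\le n\}$ satisfies
\[
r\le\sqrt n/L\qquad\text{and}\qquad(L/\sqrt n)^d<F_r(X)\le(2L/\sqrt n)^d .
\]
\end{lemma}
\begin{proof}
By \eqref{atom}, the strict inequality forces $r\le\sqrt n/L$. Take the largest $j$ for which it holds and apply \eqref{mono} with $r'=2r$.
\end{proof}

Let $G$ be a $d\times n$ matrix with independent standard Gaussian entries. A lower bound on its density shows that for Borel sets $\mathcal Y\subset\{Y:\|Y\|_{\HS}\le2\sqrt{dn}\}$,
\begin{equation}\label{gauss}
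\vol(\mathcal Y)\le19^{dn}\,\P(G\in\mathcal Y).
\end{equation}

Following \cite{RV08}, $\Incomp_n(\delta,\rho)$ is the set of unit vectors at distance more than $\rho$ from every vector with at most $\delta n$ nonzero coordinates. The other unit vectors are called compressible. We call $y\in\R^n$ \emph{$a$-spread} if $\|y\|_2\le2\sqrt n$ and $a\le|y_i|\le1/a$ for at least $an$ indices $i\in I$. For such $y$,
\begin{equation}\label{major}
D(\theta y)\ge a^3n\theta^2\qquad\text{whenever }|\theta|\le a/2 .
\end{equation}

\begin{lemma}\label{spread}
Let $\delta,\rho\in(0,1)$ and $a:=\rho^2\delta/6$. If $x\in\Incomp_n(\delta,\rho)$ and $\|y-\sqrt n\,x\|_2\le a^{3/2}\sqrt n$, then $y$ is $a$-spread.
\end{lemma}
\begin{proof}
By \cite[Lemma 3.4]{RV08}, at least $\rho^2\delta n/2=3an$ coordinates of $\sqrt n\,x$ have modulus in $[\rho/\sqrt2,1/\sqrt\delta]\subset[2a,1/(2a)]$. At most $an$ of them move by more than $a$, and at most $w\le an$ lie outside $I$.
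\end{proof}

The next fact is standard. We include a short proof because $B$ is not centered.

\begin{lemma}\label{comp}
There are $\delta_0,c>0$, depending on $p$ and $\alpha$, such that if $\alpha n\le m\le n$, then with probability at least $1-e^{-cn}$ all unit vectors of $\ker B$ lie in $\Incomp_n(\delta_0,\delta_0)$.
\end{lemma}
\begin{proof}
Subtract the rows of $B$ in $\lfloor m/2\rfloor$ disjoint pairs. The resulting matrix $B'$ has i.i.d.\ symmetric entries in $\{-1,0,1\}$, and $\ker B\subset\ker B'$. With probability at least $1-e^{-n}$ we have $\|B'\|\le C_1\sqrt n$ (see \cite[Lemma 3.4]{Tik}).

For a fixed unit vector $x$, the coordinates of $B'x$ are independent, with second moment at least $p$ and fourth moment at most $3$. The Paley--Zygmund and Hoeffding inequalities give $\P(\|B'x\|_2\le c_1\sqrt n)\le e^{-c_1n}$. All compressible vectors lie within $3\delta_0$ of a fixed set of at most $(3e/\delta_0^2)^{\delta_0n}$ unit vectors. Choose $\delta_0$ so that this number is at most $e^{c_1n/2}$ and $3\delta_0C_1\le c_1$, and take a union bound.
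\end{proof}

\section{Incompressible vectors}\label{incomp}

This section proves the following bound, which contains the upper estimates for hyperplanes and for thresholds.

\begin{proposition}\label{kernel}
For $p\in(0,1/2]$ and $\delta,\rho\in(0,1)$ there are $L_{\ref{kernel}},C\ge1$ such that for all $0\le k<n$ and $t\ge q^{n-4w}$,
\[
\P\big(\exists x\in\Incomp_n(\delta,\rho)\cap\ker B:\ F_t(x)>L_{\ref{kernel}}\big)\le C^nt^{-k}n^{-n/2}.
\]
\end{proposition}

We begin by reducing such probabilities to volumes. The lemma is a continuous substitute for the random rounding of \cite{Liv,Tik}.

\begin{lemma}\label{transfer}
Let $r>0$ and $L\ge1$. Let $\mathcal X$ be a set of $d\times n$ matrices $X$ with $F_r(X)\le(L/\sqrt n)^d$. Let $\mathcal Y$ be a Borel set containing every $Y$ such that, for some $X\in\mathcal X$,
\begin{equation}\label{near}
\|Y-X\|\le r\qquad\text{and}\qquad F_r(Y)\ge e^{-6d}F_r(X).
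\end{equation}
Then, with an absolute constant $C$,
\[
\P\big(\exists X\in\mathcal X:\ BX^\top=0\big)\le(CL)^{dn}(\sqrt n/r)^{dk}\vol(\mathcal Y).
\]
\end{lemma}
\begin{proof}
Let $Z(B)$ be the volume of the set of $Y\in\mathcal Y$ satisfying
\begin{equation}\label{two}
\E_b\gamma_r(Yb)\le(15L/\sqrt n)^d\qquad\text{and}\qquad\pi\|BY^\top\|_{\HS}^2\le5dmr^2 .
\end{equation}
The rows of $B$ are independent, so $\E\exp(-\pi\|BY^\top\|_{\HS}^2/r^2)=(r^d\,\E_b\gamma_r(Yb))^m$. Markov's inequality and Fubini's theorem give
\begin{equation}\label{EZ}
\E Z(B)\le(15e^5Lr/\sqrt n)^{dm}\vol(\mathcal Y).
\end{equation}

Now fix $B$ and $X\in\mathcal X$ with $BX^\top=0$, and put $Y:=X+rG/\sqrt{2\pi n}$. We check that each of the four inequalities in \eqref{near} and \eqref{two} holds with probability at least $0.9$ over $G$.

The usual bound on the Gaussian operator norm gives $\|G\|\le\sqrt n+\sqrt d+3\le\sqrt{2\pi n}$ with this probability. Then $\|Y-X\|\le r$.

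Let $u$ attain the maximum in $F_r(X)$, and let $\widetilde\mu$ be the probability measure proportional to $\gamma_r(u-Xb)\mu(b)$. The quantity $\Delta(b):=\pi\|(Y-X)b\|_2^2/r^2$ has mean at most $d/2$ over $G$. Thus $\int\Delta\,d\widetilde\mu\le5d$ with probability at least $0.9$. We have
\[
\gamma_{\sqrt2r}(u-Yb)\ge2^{-d/2}\gamma_r(u-Xb)e^{-\Delta(b)},
\]
so Jensen's inequality gives $F_r(Y)\ge F_{\sqrt2r}(Y)\ge2^{-d/2}e^{-5d}F_r(X)\ge e^{-6d}F_r(X)$.

For fixed $b$ we have $\E_G\gamma_r(Yb)=\gamma_{r'}(Xb)$, where $r'^2=r^2(1+\|b\|_2^2/n)\in[r^2,2r^2]$. Hence
\[
\E_G\E_b\gamma_r(Yb)\le2^{d/2}F_{\sqrt2r}(X)\le2^{d/2}(L/\sqrt n)^d .
\]
Also $\E_G\,\pi\|BY^\top\|_{\HS}^2=dr^2\|B\|_{\HS}^2/(2n)\le dmr^2/2$. Markov's inequality now gives both parts of \eqref{two}.

All four inequalities therefore hold with probability at least $1/2$. The density of $Y$ is at most $(\sqrt n/r)^{dn}$, so $Z(B)\ge\frac12(r/\sqrt n)^{dn}$. Comparing this with \eqref{EZ} proves the lemma.
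\end{proof}

The volumes will be estimated by inversion of randomness. For a $d\times n$ matrix $Y$ put
\[
T_r(Y):=\{\theta\in\R^d:\ D(Y^\top\theta)\le s_d,\ r^2\|\theta\|_2^2\le s_d\},\qquad S_r(Y):=\int_{T_r(Y)}e^{-4pD(Y^\top\theta)}\,d\theta .
\]

\begin{proposition}\label{inversion}
If $1\le d\le n/\log^8n$ and $r^d\ge q^{n-4w}$, then
\[
\P\big(F_r(G)>4S_r(G)+3n^{-d/2}\big)\le n^{-2dn}.
\]
\end{proposition}

The proof is given in the appendix. In the rest of this section $d=1$, and $g$ is a standard Gaussian vector in $\R^n$. We first estimate the probability that one or two given frequencies lie in a level set.

\begin{lemma}\label{freq}
For $\kappa\in(0,1)$ there is $C=C(\kappa)$ with the following properties.
\begin{enumerate}
\item[(i)] If $1\le s\le n$ and $\theta\ge\kappa$, then $\P(D(\theta g)\le s)\le(Cs/n)^{n/2}$.
\item[(ii)] Let $1\le s\le\sqrt n$. Suppose that $|j_1\theta_1+j_2\theta_2|\ge\kappa$ for all $(j_1,j_2)\in\Z^2\setminus\{0\}$ with $|j_2|\le\sqrt s$. Then
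\[
\P\big(D(\theta_1g)\le s,\ D(\theta_2g)\le s\big)\le(C/n)^{n/2}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\sigma:=\sqrt{s/n}$ and $\psi(v):=e^{-\pi\|v\|_\T^2/\sigma^2}$. By Poisson summation,
\[
\psi(v)\le\sum_{z\in\Z}e^{-\pi(v-z)^2/\sigma^2}=\sigma\sum_{j\in\Z}e^{-\pi\sigma^2j^2}e^{2\pi ijv}.
\]
Hence $\E\psi(\theta g_1)\le\sigma\sum_je^{-2\pi^2j^2\theta^2}\le C\sigma$. By Markov's inequality, the probability in (i) is at most $e^{\pi n}(C\sigma)^{n-w}$. Since $\sigma^{-w}\le n^{w/2}\le e^n$, part (i) follows.

For (ii), the same expansion gives
\[
\E\,\psi(\theta_1g_1)\psi(\theta_2g_1)\le\sigma^2\sum_{j_1,j_2\in\Z}e^{-\pi\sigma^2j_2^2}e^{-2\pi^2(j_1\theta_1+j_2\theta_2)^2}.
\]
Split the range of $j_2$ into the intervals $[hQ,(h+1)Q)$, $h\in\Z$, where $Q:=\lfloor\sqrt s\rfloor+1$. When $j_2$ runs over one interval and $j_1$ over $\Z$, the numbers $j_1\theta_1+j_2\theta_2$ are $\kappa$-separated. So the last exponential has sum at most $C$ there, and the right side is at most
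\[
C\sigma^2\sum_{h\ge0}e^{-\pi\sigma^2Q^2h^2}\le C\Big(\sigma^2+\frac\sigma Q\Big)\le\frac{2C}{\sqrt n}.
\]
The probability in (ii) is thus at most $e^{2\pi n}(2C/\sqrt n)^{n-w}$, and we finish as before.
\end{proof}

\begin{lemma}\label{one}
For $a\in(0,1)$ there are $L_{\ref{one}},C\ge1$, depending on $a$ and $p$, such that for $r\ge q^{n-4w}$,
\[
\P\big(g\text{ is $a$-spread and }F_r(g)>L_{\ref{one}}/\sqrt n\big)\le(C/n)^{n/2}.
\]
\end{lemma}
\begin{proof}
Put $\kappa:=a/8$ and $\Theta:=n2^n$, so that $T_r(g)\subset[-\Theta,\Theta]$. For each integer $1\le s\le\lceil s_1\rceil$, apply Lemma \ref{freq}(ii), with $4s$ in place of $s$, to all pairs in $n^{-1}\Z\cap[0,\Theta]$ that satisfy its hypothesis. This gives $e^{O(n)}$ events, whose union has probability at most $(C/n)^{n/2}$. Suppose that none of them occurs and that $g$ is $a$-spread. By Proposition \ref{inversion}, it is enough to show that $S_r(g)\le C/\sqrt n$.

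Let $A_s:=\{\theta\in[0,\Theta]:D(\theta g)\le s\}$. We claim that an $a/2$-separated subset of $A_s$ has at most $5s$ points. Suppose that it has more, and round its points down to $n^{-1}\Z$. The new points are more than $2\kappa$ apart. They satisfy $D(\theta g)\le4s$, because $\|g\|_2/n\le1$. Let $\theta_1$ be the largest one, so that $\theta_1>\kappa$.

There are at most $5s$ fractions $j/l\in[0,1]$ with $1\le l\le2\sqrt s$. For each of them, at most one of our points is within $\kappa$ of $j\theta_1/l$. So one of the points, say $\theta_2$, satisfies $|\theta_2-j\theta_1/l|\ge\kappa$ for all these fractions. Since $\theta_2\in[0,\theta_1]$, the inequality extends to all $j\in\Z$. Thus $(\theta_1,\theta_2)$ satisfies the hypothesis of Lemma \ref{freq}(ii) with parameter $4s$, and one of the excluded events occurs. This proves the claim.

Take a maximal $a/2$-separated subset of $A_s$. Every $\theta\in A_s$ is within $a/2$ of one of its points $\theta'$, and $D((\theta-\theta')g)\le4s$. By \eqref{major}, $|\theta-\theta'|\le2\sqrt{s/(a^3n)}$. Hence $\vol(A_s)\le Cs^{3/2}/\sqrt n$, and
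\[
S_r(g)\le2\sum_{s=1}^{\lceil s_1\rceil}e^{-4p(s-1)}\vol(A_s)\le\frac C{\sqrt n}.\qedhere
\]
\end{proof}

\begin{proof}[\textsf{Proof of Proposition \ref{kernel}}]
Take $a$ from Lemma \ref{spread} and put $L=L_{\ref{kernel}}:=\max\{a^{-3/2},e^6L_{\ref{one}}\}$. If $F_t(x)>L$, then Lemma \ref{dyadic} applies to $\sqrt n\,x$. Fix one of the at most $n+1$ resulting scales $r\in[t\sqrt n,\sqrt n/L]$, and let
\begin{align*}
\mathcal X&:=\{\sqrt n\,x:\ x\in\Incomp_n(\delta,\rho),\ L/\sqrt n<F_r(\sqrt n\,x)\le2L/\sqrt n\},\\
\mathcal Y&:=\{y:\ y\text{ is $a$-spread},\ F_r(y)>L_{\ref{one}}/\sqrt n\}.
\end{align*}
By Lemma \ref{spread}, these sets satisfy the assumptions of Lemma \ref{transfer} with $2L$ in place of $L$. By Lemma \ref{one} and \eqref{gauss}, $\vol(\mathcal Y)\le C^nn^{-n/2}$. So $\mathcal X$ meets $\ker B$ with probability at most $C^nt^{-k}n^{-n/2}$. Summing over $r$ completes the proof.
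\end{proof}

\section{Short integer vectors}\label{short}

We now construct heavy subspaces.

\begin{proposition}\label{lower}
For $\alpha\in(0,1)$ there is $C_{\ref{lower}}\ge1$ such that if $1\le d\le k\le(1-\alpha)n$, then with probability at least $1-e^{-n}$,
\[
M_d(B)\ge\max\big\{q^n,\ (C_{\ref{lower}}n)^{-dn/(2k)}\big\}.
\]
\end{proposition}

We use the pigeonhole proof of Siegel's lemma; see \cite{BV} for sharper general forms.

\begin{lemma}\label{siegel}
There is an absolute constant $C_0\ge1$ with the following property. Let $1\le d\le k<n$, and let $N$ be a positive integer with $N^{k-d+1}\ge(C_0n)^{m/2}$. Then the kernel of every $B\in\{0,1\}^{m\times n}$ contains $d$ linearly independent vectors of $\{-2N,\dots,2N\}^n$.
\end{lemma}
\begin{proof}
For $z$ uniform in $\{-N,\dots,N\}^n$ we have $\E\|Bz\|_2^2\le mnN^2$. So $B$ maps at least half of this box into the ball of radius $N\sqrt{2mn}$ in $\R^m$. By a volume comparison, that ball has at most $\frac12(N\sqrt{C_0n})^m$ integer points. Some fiber of $B$ therefore contains at least
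\[
(2N+1)^n(N\sqrt{C_0n})^{-m}>(2N+1)^k(C_0n)^{-m/2}\ge(2N+1)^{d-1}
\]
points of the box. An affine subspace of dimension $d-1$ projects injectively onto some $d-1$ coordinates, so it cannot contain all these points. Their differences supply the required vectors.
\end{proof}

\begin{proof}[\textsf{Proof of Proposition \ref{lower}}]
Every subspace contains the origin, so $M_d(B)\ge q^n$. We may thus assume that $n^{-dn/(2k)}\ge q^n\ge2^{-n}$, which gives $d/k\le2\log2/\log n$. Let $N:=\lceil(C_0n)^{m/(2(k-d+1))}\rceil$. Since $k/(k-d+1)\le1+2d/k$ and $(C_0n)^{2d/k}\le e^3$, we have
\[
N\le2(e^3C_0n)^{m/(2k)} .
\]
There are at most $(5N)^{dn}$ orthogonal complements $V$ of $d$ independent vectors in $\{-2N,\dots,2N\}^n$. By Lemma \ref{siegel}, one of them contains all rows of $B$. A given $V$ does so with probability $\mu(V)^m$. Hence, with probability at least $1-e^{-n}$, no such $V$ with $\mu(V)\le(5eN)^{-dn/m}$ contains all rows. On this event,
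\[
M_d(B)\ge(5eN)^{-dn/m}\ge(10e)^{-d/\alpha}(e^3C_0n)^{-dn/(2k)}\ge(C_{\ref{lower}}n)^{-dn/(2k)}.\qedhere
\]
\end{proof}

\section{Proof of main theorems}\label{proofs}

\begin{proof}[\textsf{Proof of Theorem \ref{A}}]
The lower bounds are Proposition \ref{lower}. For the upper bounds, take $\delta=\rho=\delta_0$ from Lemma \ref{comp} and the corresponding $a$ from Lemma \ref{spread}.

\smallskip
\emph{Step 1: hyperplanes.} Put
\[
t_1:=\max\{q^{n-4w},\ (C_1/n)^{n/(2k)}\}.
\]
For a large constant $C_1$, the bound in Proposition \ref{kernel} at $t=t_1$ is at most $e^{-n}$. Together with Lemma \ref{comp}, this shows that with probability at least $1-e^{-cn}$,
\begin{equation}\label{good}
\text{every unit }x\in\ker B\text{ lies in }\Incomp_n(\delta_0,\delta_0)\text{ and has }F_{t_1}(x)\le L_{\ref{kernel}} .
\end{equation}
By \eqref{atom}, $M_1(B)\le L_{\ref{kernel}}t_1$ on this event. Since $L_{\ref{kernel}}\le(L_{\ref{kernel}}^2)^{n/(2k)}$ and $L_{\ref{kernel}}q^{n-4w}\le\beta_n$, part (a) follows.

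\smallskip
\emph{Step 2: the LCD of the kernel.} Fix $d$. For a large constant $C_2\ge C_1$ put
\[
t_*:=\max\{q^{(n-4w)/d},\ (C_2s_d/n)^{n/(2k)}\},\qquad r_*:=t_*\sqrt n .
\]
Then $t_*\ge t_1\ge2^{-n}$. Call a unit vector $x$ \emph{resonant} if $D(\xi\sqrt n\,x)\le4s_d$ for some $\xi\in[a/2,\sqrt{s_d}/r_*]$. We claim that
\begin{equation}\label{res}
\P\big(\ker B\text{ contains a resonant }x\text{ with }F_{t_1}(x)\le L_{\ref{kernel}}\big)\le e^{-n}.
\end{equation}

Round $\xi$ down to $n^{-1}\Z$. This leaves at most $n2^n$ values of $\xi$, all at least $a/4$, and now $D(\xi\sqrt n\,x)\le9s_d$. Fix such a value and set $r:=\sqrt{s_d}/\xi$. Since $s_d\le n/\log n$, we have $r_*\le r\le\sqrt n$. Consider
\begin{align*}
\mathcal X&:=\{\sqrt n\,x:\ \|x\|_2=1,\ F_{t_1}(x)\le L_{\ref{kernel}},\ D(\xi\sqrt n\,x)\le9s_d\},\\
\mathcal Y&:=\{y:\ \|y\|_2\le2\sqrt n,\ D(\xi y)\le16s_d\}.
\end{align*}
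By \eqref{mono}, $F_r\le L_{\ref{kernel}}/\sqrt n$ on $\mathcal X$. The set $\mathcal Y$ contains the $r$-neighborhood of $\mathcal X$, and $\vol(\mathcal Y)\le(Cs_d/n)^{n/2}$ by Lemma \ref{freq}(i) and \eqref{gauss}. Lemma \ref{transfer}, in dimension one, gives
\[
\P(\mathcal X\cap\ker B\ne\varnothing)\le C^nt_*^{-k}(s_d/n)^{n/2}\le C^nC_2^{-n/2},
\]
where $C$ does not depend on $C_2$. Summing over $\xi$ and choosing $C_2$ large proves \eqref{res}.

\smallskip
\emph{Step 3: codimension $d$.} Put $A:=(\pi/(4pa^3))^{1/2}$ and $L:=7e^6A$, so that $L\ge a^{-3/2}$. Call a $d\times n$ matrix $X$ \emph{regular} if $XX^\top=n\,\mathrm{Id}$ and every unit vector in its row space lies in $\Incomp_n(\delta_0,\delta_0)$ and is not resonant. For $r\in[r_*,\sqrt n/L]$, let $\mathcal X_r$ be the set of regular $X$ with
\[
(L/\sqrt n)^d<F_r(X)\le(2L/\sqrt n)^d .
\]

Suppose that $X\in\mathcal X_r$ and $Y$ satisfy \eqref{near}. Take a nonzero $\theta\in T_r(Y)$, and write $X^\top\theta=\xi\sqrt n\,x$ with $\xi=\|\theta\|_2$ and $\|x\|_2=1$. Then $\xi\le\sqrt{s_d}/r\le\sqrt{s_d}/r_*$, and
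\[
\sqrt{D(\xi\sqrt n\,x)}\le\sqrt{D(Y^\top\theta)}+r\xi\le2\sqrt{s_d}.
\]
Since $x$ is not resonant, $\xi<a/2$. The vector $Y^\top\theta/\xi$ is within $r\le a^{3/2}\sqrt n$ of $\sqrt n\,x$, so it is $a$-spread. By \eqref{major}, $D(Y^\top\theta)\ge a^3n\|\theta\|_2^2$. Integrating over $T_r(Y)$ gives $S_r(Y)\le(A/\sqrt n)^d$. Consequently
\[
F_r(Y)>(7A/\sqrt n)^d\ge4S_r(Y)+3n^{-d/2}.
\]

We may therefore apply Lemma \ref{transfer} to $\mathcal X_r$ with
\[
\mathcal Y:=\{Y:\ \|Y\|_{\HS}\le2\sqrt{dn},\ F_r(Y)>4S_r(Y)+3n^{-d/2}\}.
\]
As $r^d\ge t_*^d\ge q^{n-4w}$, Proposition \ref{inversion} and \eqref{gauss} give $\vol(\mathcal Y)\le19^{dn}n^{-2dn}$. Using $t_*^{-k}\le n^{n/2}$, we obtain
\[
\P(\exists X\in\mathcal X_r:\ BX^\top=0)\le C^{dn}t_*^{-dk}n^{-2dn}\le n^{-dn}.
\]
By Lemma \ref{dyadic}, with probability at least $1-e^{-n}$ every regular $X$ with $BX^\top=0$ has $F_{r_*}(X)\le(L/\sqrt n)^d$.

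Assume that this event and \eqref{good} hold, and that the event in \eqref{res} does not. Let $V$ have codimension $d$ and contain the rows of $B$. Take as rows of $X$ an orthonormal basis of $V^\perp\subset\ker B$, multiplied by $\sqrt n$. Then $X$ is regular, and \eqref{atom} yields
\[
\mu(V)\le r_*^dF_{r_*}(X)\le(Lt_*)^d\le\max\{q^{n-5w},\ (L^2C_2s_d/n)^{dn/(2k)}\}.
\]
Here we used $L^d\le q^{-w}$. Since $q^{n-5w}\le\beta_n$, this is the upper bound in (b). A union bound over the at most $n$ values of $d$ finishes the proof.
\end{proof}

\begin{proof}[\textsf{Proof of Theorem \ref{B}}]
Let $\delta_{\ref{B}}$ be the constant $\delta_0$ of Lemma \ref{comp} for $\alpha=1/3$, and let $L_{\ref{B}}:=e^\pi L_{\ref{kernel}}$. By \eqref{mono} and \eqref{atom}, $\mathcal T_p(x,L)>t$ implies $F_t(x)>L_{\ref{kernel}}$. The upper bound thus follows from Proposition \ref{kernel}.

For the lower bound put $\zeta:=2Lt$. Any unit vector with $\mu(x^\perp)\ge\zeta$ has $\mathcal T_p(x,L)\ge2t$. Take $C_{\ref{lower}}$ for $\alpha=1/3$, and define $k_0>0$ by
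\[
\zeta^{k_0}=(C_{\ref{lower}}n)^{-n/2}.
\]
Let $k':=\max\{k,\lceil k_0\rceil\}$. Since $t\le1/n$, we have $1\le k'\le2n/3$.

Apply Proposition \ref{lower}, with $d=1$, and Lemma \ref{comp} to the first $n-k'$ rows of $B$. With probability at least $1/2$, these rows are orthogonal to some $x\in\Incomp_n(\delta,\rho)$ with $\mu(x^\perp)\ge\zeta$. Conditionally on them, the other $k'-k$ rows are orthogonal to $x$ with probability at least $\zeta^{k'-k}$. If $k'=k$ we are done. Otherwise,
\[
\zeta^{k'-k}\ge\zeta^{k_0+1-k}\ge2^{-n}(2L)^{-n}t^{-k}(C_{\ref{lower}}n)^{-n/2},
\]
which is the required bound.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BV} Bombieri, E. and Vaaler, J. On Siegel's lemma. \emph{Invent. Math.} \textbf{73} (1983), 11--32.
\bibitem{Hal} Hal\'asz, G. Estimates for the concentration function of combinatorial number theory and probability. \emph{Period. Math. Hungar.} \textbf{8} (1977), 197--211.
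\bibitem{HSW} Hu, X., Song, Z. and Wu, X. Sharp singularity asymptotics for discrete random matrices. arXiv:2609.39463 (2026).
\bibitem{JSS} Jain, V., Sah, A. and Sawhney, M. Rank deficiency of random matrices. \emph{Electron. Commun. Probab.} \textbf{27} (2022).
\bibitem{KKS} Kahn, J., Koml\'os, J. and Szemer\'edi, E. On the probability that a random $\pm1$-matrix is singular. \emph{J. Amer. Math. Soc.} \textbf{8} (1995), 223--240.
\bibitem{Liv} Livshyts, G. V. The smallest singular value of heavy-tailed not necessarily i.i.d.\ random matrices via random rounding. \emph{J. Anal. Math.} \textbf{145} (2021), 257--306.
\bibitem{NV} Nguyen, H. and Vu, V. Optimal inverse Littlewood--Offord theorems. \emph{Adv. Math.} \textbf{226} (2011), 5298--5319.
\bibitem{Odl} Odlyzko, A. M. On subspaces spanned by random selections of $\pm1$ vectors. \emph{J. Combin. Theory Ser. A} \textbf{47} (1988), 124--133.
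\bibitem{RV08} Rudelson, M. and Vershynin, R. The Littlewood--Offord problem and invertibility of random matrices. \emph{Adv. Math.} \textbf{218} (2008), 600--633.
\bibitem{RV09} Rudelson, M. and Vershynin, R. Smallest singular value of a random rectangular matrix. \emph{Comm. Pure Appl. Math.} \textbf{62} (2009), 1707--1739.
\bibitem{SW} Song, Z. and Wang, H. Rank deficiency of Bernoulli random matrices for growing corank. arXiv:2607.00495 (2026).
\bibitem{TV} Tao, T. and Vu, V. On the singularity probability of random Bernoulli matrices. \emph{J. Amer. Math. Soc.} \textbf{20} (2007), 603--628.
\bibitem{Tik} Tikhomirov, K. Singularity of random Bernoulli matrices. \emph{Ann. of Math.} \textbf{191} (2020), 593--634.
\bibitem{VZ} Voigt, T. and Ziegler, G. M. Singular 0/1-matrices, and the hyperplanes spanned by random 0/1-vectors. arXiv:math/0308050 (2003).
\end{thebibliography}

\appendix
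\section{Inversion of randomness}

Here we prove Proposition \ref{inversion}. The tool is the descendant sequence argument of \cite[Proposition 4.5]{Tik}, adapted to signed functions on $\R^d$. We use it once with an $L^1$ bound and once with an $L^2$ bound.

\begin{lemma}\label{flat}
Let $h_0:\R^d\to\R$ be $\Lambda$-Lipschitz, with $h_0\le H$ for some $H>0$. Let $g_1,\dots,g_\ell$ be independent standard Gaussian vectors in $\R^d$, and define
\[
h_j(u):=q\,h_{j-1}(u)+p\,h_{j-1}(u-g_j),\qquad1\le j\le\ell .
\]
Let $\lambda>0$, $\tau\in(0,1]$, $\nu\in\{1,2\}$ and an integer $0\le\ell_0\le\ell$ satisfy
\[
\int|h_0|^\nu\le\tau\lambda^\nu\qquad\text{and}\qquad q^{\ell-\ell_0}H\le\lambda .
\]
Then
\[
\P\big(\sup h_\ell>3\lambda\big)\le4^\ell\tau^{\ell_0}(\sqrt d\,\Lambda/\lambda)^d .
\]
\end{lemma}
\begin{proof}
Averaging translates increases neither the $L^\nu$ norm nor the Lipschitz constant. In particular, each set $U_j:=\{h_j>\lambda\}$ has volume at most $\tau$.

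Suppose that $h_\ell(u_\ell)>2\lambda$. For $j=\ell,\dots,1$, let $u_{j-1}$ be a point of $\{u_j,u_j-g_j\}$ at which $h_{j-1}$ is largest. Then $h_{j-1}(u_{j-1})\ge h_j(u_j)>2\lambda$, and so $u_0\in U_0$. Write $u_j=u_{j-1}+v_jg_j$ with $v_j\in\{0,1\}$. The point not chosen at step $j$ is $u_{j-1}+(2v_j-1)g_j$. Call the step \emph{crowded} if this point lies in $U_{j-1}$. Since $p\le q$, at any other step
\[
h_j(u_j)-\lambda\le q\,\big(h_{j-1}(u_{j-1})-\lambda\big).
\]
At least $\ell_0$ steps are crowded, since otherwise $\lambda<h_\ell(u_\ell)-\lambda\le q^{\ell-\ell_0}H\le\lambda$.

Now fix $u_0\in U_0$ and $v\in\{0,1\}^\ell$, and run the path $u_j=u_{j-1}+v_jg_j$ forwards. Both $u_{j-1}$ and $U_{j-1}$ are determined by $g_1,\dots,g_{j-1}$, and the density of $\pm g_j$ is at most $1$. So, conditionally on the past, step $j$ is crowded with probability at most $\tau$. The probability of at least $\ell_0$ crowded steps is thus at most $2^\ell\tau^{\ell_0}$.

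Let $W_v$ be the set of $u_0\in U_0$ with at least $\ell_0$ crowded steps. We have shown that $\{h_\ell>2\lambda\}$ is covered by the $2^\ell$ sets $W_v+\sum_jv_jg_j$. By Fubini's theorem,
\[
\E\vol\{h_\ell>2\lambda\}\le4^\ell\tau^{\ell_0}\vol(U_0)\le4^\ell\tau^{\ell_0}.
\]
If $\sup h_\ell>3\lambda$, the set $\{h_\ell>2\lambda\}$ contains a cube of side $\lambda/(\sqrt d\,\Lambda)$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[\textsf{Proof of Proposition \ref{inversion}}]
Let $g_1,\dots,g_n$ be the columns of $G$. For $J\subset\{1,\dots,n\}$ put
\[
f_{J,r}(u):=\E_b\,\gamma_r\Big(u-\sum_{j\in J}b_jg_j\Big).
\]
This is a probability density, and
\[
\widehat{f_{J,r}}(\theta)=e^{-\pi r^2\|\theta\|_2^2}\prod_{j\in J}\big(q+pe^{-2\pi i\langle\theta,g_j\rangle}\big).
\]
From $|q+pe^{2\pi iv}|^2=1-4pq\sin^2\pi v$ and $q\ge1/2$ we get
\begin{equation}\label{char}
|q+pe^{2\pi iv}|\le e^{-4p\|v\|_\T^2}.
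\end{equation}
Since $2^d\le q^{-w}$, we have $(2/r)^d\le q^{-(n-3w)}\le2^n$. The inverse Fourier transform of any function dominated in modulus by $\widehat{\gamma_{r/2}}$ therefore has Lipschitz constant at most
\[
\int2\pi\|\theta\|_2\,\widehat{\gamma_{r/2}}(\theta)\,d\theta\le\sqrt{2\pi d}\,(2/r)^{d+1}\le5^n=:\Lambda .
\]
This covers both functions to which we apply Lemma \ref{flat}. In both cases $\lambda\ge n^{-d/2}\ge e^{-n}$, so $4^\ell(\sqrt d\,\Lambda/\lambda)^d\le e^{Cdn}$.

\smallskip
\emph{Step 1: a rough bound.} Partition $I$ into $R\le\log^2n$ blocks $J_1,\dots,J_R$ of size at most $w$. Put
\[
f_l:=f_{I\setminus J_l,\,r/2},\qquad K:=\exp(d\log^4n).
\]
Apply Lemma \ref{flat} to $h_0=\gamma_{r/2}$ with $H=(2/r)^d$, $\nu=1$, $\lambda=K$, $\tau=1/K$, $\ell=|I\setminus J_l|\ge n-2w$ and $\ell_0=w$. Outside an event of probability at most $R\exp(Cdn-dn\log^2n)$,
\begin{equation}\label{rough}
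\sup f_l\le3K\qquad\text{for all }l\le R .
\end{equation}
Fix columns $(g_j)_{j\in I}$ for which \eqref{rough} holds. They determine $T:=T_r(G)$ and $S:=S_r(G)$. We have $\int f_l^2\le3K$. Also $f_{I,r}\le3K$, because $f_{I,r}$ is an average of translates of $f_1$.

\smallskip
\emph{Step 2: the frequencies outside $T$.} Write $f_{I,r}=f^\sharp+h$, where
\[
\widehat{f^\sharp}=\widehat{f_{I,r}}\,\mathbf 1_T,\qquad\widehat h=\widehat{f_{I,r}}\,\mathbf 1_{\R^d\setminus T}.
\]
Both functions are real, since $T=-T$. By \eqref{char}, $|f^\sharp|\le S$, and hence $h\le3K+S$.

If $\theta\notin T$, then either $r^2\|\theta\|_2^2>s_d$, or some block satisfies
\[
\sum_{j\in J_l}\|\langle\theta,g_j\rangle\|_\T^2>s_d/R\ge d\log^5n .
\]
For every $l$, \eqref{char} gives
\[
|\widehat{f_{I,r}}(\theta)|\le|\widehat{f_l}(\theta)|\exp\Big(-\frac{3\pi}4r^2\|\theta\|_2^2-4p\sum_{j\in J_l}\|\langle\theta,g_j\rangle\|_\T^2\Big).
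\]
In either case there is an $l$ for which the exponential is at most $e^{-4pd\log^5n}$. By Plancherel's identity,
\begin{equation}\label{L2}
\int h^2\le e^{-8pd\log^5n}\sum_{l\le R}\int f_l^2\le3RKe^{-8pd\log^5n}\le n^{-d}e^{-4pd\log^5n}.
\end{equation}

\smallskip
\emph{Step 3: the last $w$ columns.} Apply Lemma \ref{flat} to $h_0=h$, using the columns outside $I$, with
\[
H=3K+S,\quad\nu=2,\quad\lambda=S+n^{-d/2},\quad\tau=e^{-4pd\log^5n},\quad\ell=w,\quad\ell_0=\lceil w/2\rceil .
\]
The first hypothesis follows from \eqref{L2}. The second holds because $H/\lambda\le3Kn^{d/2}$ and $\log(3Kn^{d/2})=O(n/\log^4n)=o(w)$. Hence $\sup h_w\le3\lambda$, except with conditional probability at most $\exp(Cdn-2pdn\log^3n)$.

The function $f_{\{1,\dots,n\},r}$ is the sum of $h_w$ and an average of translates of $f^\sharp$. Outside the two exceptional events we therefore have
\[
F_r(G)\le S+3\lambda=4S+3n^{-d/2}.
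\]
For large $n$ these two events have total probability at most $n^{-2dn}$.
\end{proof}

\end{document}
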